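# Tight Lower Bounds for Constrained k-Means with Outliers: Black-Box Algorithms and, under Gap-ETH, Group Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Huang, and Feng (MFCS 2024) gave a $(1+\varepsilon)$-approximation framework for constrained Euclidean $k$-means with $m$ outliers. It calls an assignment procedure on $n((k+m)/\varepsilon)^{O(k/\varepsilon)}$ candidate center sets. We show that the exponent $k/\varepsilon$ is optimal for a framework of this generality.

First, for fixed $k$ and $\varepsilon\le 1/4$ and large $m$, any algorithm that accesses an arbitrary constraint only through its assignment procedure needs $m^{k(1/(e\varepsilon)-1)}$ calls. This holds unconditionally, for adaptive and randomized algorithms. Second, the constant $1/e\approx0.368$ cannot be raised above $4/9\approx0.444$: if only calls are counted, exponent $(4/9+o(1))k/\varepsilon$ suffices as $k\to\infty$ and $\varepsilon\to0$. Third, consider the explicit constraint in which each of arbitrarily many disjoint groups has its own outlier budget. Under Gap-ETH, a $(1+\varepsilon)$-approximation for it requires $(nd)^{\Omega(k/\varepsilon)}$ time, for every $k$ and every sufficiently small $\varepsilon$.

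**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Clustering, outliers, approximation schemes, lower bounds

## 1 Introduction

The $k$-means objective is often combined with two requirements. Some points may be discarded as noise, and the clusters must satisfy side constraints such as capacities or fairness. For a finite set $\mathcal S\subset\mathbb R^d$, write $\Delta(\mathcal S,c)=\sum_{p\in\mathcal S}\|p-c\|^2$ and $\Delta(\mathcal S)=\min_c\Delta(\mathcal S,c)$.

▶ **Definition 1** (constrained $k$-MeansOut). *Let $\mathcal P\subset\mathbb R^d$ be a set of $n$ points, and let $k,m$ be positive integers. A clustering is a tuple $\mathbb S=(\mathcal S_1,\dots,\mathcal S_k)$ of disjoint nonempty subsets of $\mathcal P$ that omits at most $m$ points. Its cost is $\Delta(\mathbb S)=\sum_i\Delta(\mathcal S_i)$. Its cost for a center tuple $\mathcal C=(c_1,\dots,c_k)$ is $\Delta(\mathbb S,\mathcal C)=\sum_i\Delta(\mathcal S_i,c_i)$. A constraint is a nonempty family $\mathbb F$ of clusterings, closed under reordering. The goal is to find a member of $\mathbb F$ of minimum cost.*

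The standard approach, due to Ding and Xu [8], separates the geometry from the constraint. Call $\mathcal C$ *good* for $\mathbb S$ if $\Delta(\mathbb S,\mathcal C)\le(1+\varepsilon)\Delta(\mathbb S)$. An *$\varepsilon$-list* is a random collection of center tuples that, for each fixed clustering, contains a good tuple with probability at least $1/2$. One builds such a list without looking at $\mathbb F$. For each tuple $\mathcal C$ in it, one calls an *assignment procedure*, which returns a member of $\mathbb F$ minimizing $\Delta(\mathbb S,\mathcal C)$.

Without outliers, Bhattacharya, Jaiswal, and Kumar [3] gave lists of size $2^{\tilde O(k/\varepsilon)}$ and a lower bound of $2^{\tilde\Omega(k/\sqrt\varepsilon)}$. Reductions to the outlier-free case have overhead exponential in $m$ [1, 7, 14]. Zhang, Huang, and Feng [20] avoided this overhead with lists of size $n((k+m)/\varepsilon)^{O(k/\varepsilon)}$, and asked how far their running time can be improved.

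The closest running-time lower bounds concern $k$-means without outliers. Under variants of ETH, they exclude time $2^{(k/\varepsilon)^{1-\Omega(1)}}\mathrm{poly}(n,d)$ [6, 15]. Neither these results nor the list bound of [3] force $k$ or $\varepsilon$ into the exponent of $m$.

### 1.1 Our Results

A *black-box algorithm* receives $\mathcal P,k,m,\varepsilon$ and has unlimited computing power. It learns about $\mathbb F$ only by calling the assignment procedure, which breaks ties by a fixed order on all clusterings. The calls may be adaptive and may use arbitrary centers. The algorithm outputs a tuple $\mathcal C$, and *succeeds* if
$$\min_{\mathbb S\in\mathbb F}\Delta(\mathbb S,\mathcal C)\le(1+\varepsilon)\min_{\mathbb S\in\mathbb F}\Delta(\mathbb S).$$
This model includes the framework of [20], as well as methods that alternate between assigning points and moving centers.

▶ **Theorem 2.** *Fix $k\ge1$ and $\varepsilon\in(0,1/4]$. For every sufficiently large $m$, there is a set $\mathcal P$ of $m+O(\log m)$ points in dimension $O(\log m)$ with the following property. Any randomized black-box algorithm that succeeds on $\mathcal P$ with probability at least $1/2$ for every constraint needs at least*
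$$m^{k\left(\frac1{e\varepsilon}-1\right)}$$
*calls in the worst case. In particular, the same bound holds for the size of $\varepsilon$-lists.*

The sampling algorithm of [20] has exponent $k\lceil25/\varepsilon\rceil$ on $m$. Even an ideal use of sample centroids takes about $1/\varepsilon$ samples per cluster, which corresponds to the constant $1$. Our second result shows that the true constant is much closer to $1/e$.

▶ **Theorem 3.** *For every $\xi>0$ there is a constant $C_\xi$ such that, for all $\mathcal P,k,m$ and $\varepsilon\in(0,1)$, there exists an $\varepsilon$-list of size*
$$O\!\left(n^3\,m^{(4/9+\xi)k/\varepsilon+C_\xi(k+1/\varepsilon)}\right).$$
*The hidden factor depends only on $k,\varepsilon,\xi$.*

Theorem 3 bounds the number of calls. We do not claim that its list can be constructed efficiently.

The constraint behind Theorem 2 is artificial, so we also treat an explicit one. In *$k$-MeansOut with group budgets*, $\mathcal P$ is partitioned into $\ell$ groups. At most $m_j$ points may be discarded from group $j$, and $m=\sum_jm_j$. This is the fair $k$-MeansOut problem of [7, 20] with trivial proportion bounds. Its assignment procedure discards the $m_j$ points of group $j$ farthest from the centers. Hence [20] gives a $(1+\varepsilon)$-approximation in $n^{O(1)}d((k+m)/\varepsilon)^{O(k/\varepsilon)}$ time, for any $\ell$.

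▶ **Theorem 4.** *Assume randomized Gap-ETH. There are constants $\delta,\varepsilon_0>0$ such that, for every $k\ge1$ and every $\varepsilon\in(0,\varepsilon_0]$, $k$-MeansOut with group budgets has no $(1+\varepsilon)$-approximation algorithm running in $O((nd)^{\delta k/\varepsilon})$ time. This holds already for $\ell=O(k\varepsilon^{-1}\log n)$ groups.*

The theorem applies to each pair $(k,\varepsilon)$ separately. It therefore also excludes running times such as $f(k,\varepsilon)(ndm)^{O(k+1/\varepsilon)}$.

■ **Table 1** The exponent of $m$ in the number of assignment calls.

| Bound | Exponent | Reference |
|---|---|---|
| Upper, efficient list | $k\lceil25/\varepsilon\rceil$ | [20] |
| Upper, existential list | $(4/9+\xi)k/\varepsilon+O_\xi(k+1/\varepsilon)$ | Theorem 3 |
| Lower, adaptive, $\varepsilon\le1/4$ | $k/(e\varepsilon)-k$ | Theorem 2 |

### 1.2 Our Techniques

For Theorem 2, we use about $m$ unit vectors whose convex hull contains a ball of radius $\sqrt{e\varepsilon}$ in dimension about $2\ln m/(e\varepsilon)$. The optimal centroids are hidden at random in this ball. Such polytopes are classical in the study of covering numbers [5], and related hiding arguments give oracle lower bounds for convex bodies [2, 4]. The difficulty here is that the assignment procedure could reveal the hidden clustering even when the queried centers are poor. We prevent this with slightly more expensive decoy clusterings whose centroids fill the ball.

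For Theorem 3, we measure the information needed to describe a centroid. Sampling, as in Maurey's method [18] and Inaba et al. [13], uses about $\ln m$ units of information per sample. We first reveal the centroid through Gaussian noise, following the information-theoretic view of stochastic localization [10]. While the estimation error remains large, this observation makes later samples cheaper. Switching to sampling at the right time gives $4/9$.

For Theorem 4, each center encodes $\Theta(1/\varepsilon)$ blocks of a truth assignment. The group budgets enforce consistency between blocks, including blocks in different clusters. The consistency test is a simple form of Feige's partition systems [11].

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, let $c(\mathcal S)$ denote the centroid of $\mathcal S$, and let $B_d(r)$ be the ball of radius $r$ about the origin of $\mathbb R^d$. Expanding the square gives the following standard identity.

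▶ **Lemma 5.** *For every finite nonempty $\mathcal S$ and every $x$, $\Delta(\mathcal S,x)=\Delta(\mathcal S)+|\mathcal S|\,\|c(\mathcal S)-x\|^2$.*

▶ **Lemma 6** ([19]). *For fixed $r\in(0,1)$, the unit sphere in $\mathbb R^d$ can be covered by $N_d=(1-r^2)^{-d/2+o(d)}$ caps of the form $\{x:\langle x,u\rangle\ge r\}$, where $\|u\|=1$.*

By comparing support functions, the convex hull of these $N_d$ vectors $u$ contains $B_d(r)$.

Mutual information $I(\cdot\,;\cdot)$ uses natural logarithms. We write $\operatorname{mmse}(Y\mid T)=\mathbb E\|Y-\mathbb E[Y\mid T]\|^2$. The next lemma is the I-MMSE formula, averaged over the values of $S$.

▶ **Lemma 7** ([12]). *Let $(Y,S)$ take finitely many values, with $Y\in\mathbb R^d$. Let $Z$ be an independent standard Gaussian vector, and put $T_\lambda=(S,\sqrt\lambda\,Y+Z)$. Then $\operatorname{mmse}(Y\mid T_\lambda)$ is continuous in $\lambda\ge0$, and $\frac{d}{d\lambda}I(Y;T_\lambda)=\frac12\operatorname{mmse}(Y\mid T_\lambda)$.*

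We use Gap-ETH [9, 16] in its bounded-occurrence form, which follows from the usual form by the degree reduction of [17].

▶ **Hypothesis 8** (randomized Gap-ETH). *There are constants $\sigma,\zeta,B>0$ for which the following task has no bounded-error algorithm running in $O(2^{\sigma N})$ time. Given a 3-CNF formula with $N$ clauses, in which each variable occurs at most $B$ times, decide whether it is satisfiable or every assignment falsifies at least $\zeta N$ clauses.*

## 3 The Lower Bound for Black-Box Algorithms

Fix $k$ and $\varepsilon\le1/4$, and put $r=\sqrt{e\varepsilon}$. For a small $\eta>0$, define
$$r'=r-2\eta,\qquad\rho=\sqrt{\varepsilon+6\eta}+\eta,\qquad\gamma=\frac{2\ln(r'/\rho)}{\ln(1/(1-e\varepsilon))}.$$
As $\eta\to0$, the numerator of $\gamma$ tends to $1$. Since $\ln\frac1{1-x}<\frac x{1-x}$ for $x\in(0,1)$, we can fix $\eta\le1/50$ such that $r'>\rho$ and
$$\gamma>\frac1{e\varepsilon}-1.\tag1$$

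### 3.1 The Hard Instance

Let $\mathcal U\subset\mathbb R^d$ be the set of $N_d$ unit vectors from Lemma 6, and let $s=\lceil30(d+1)/\eta\rceil$. Choose $d$ as large as possible subject to $3ksN_d\le m$. As $m\to\infty$,
$$\frac d2=\frac{(1+o(1))\ln m}{\ln(1/(1-e\varepsilon))}.\tag2$$

We form $k$ *pools* of points in $\mathbb R^{d+1}$. Each pool has $s$ copies of every element of $\mathcal U\times\{-1,0,1\}$. We make all points distinct by sufficiently small perturbations of their first $d$ coordinates. Adding arbitrary further points gives a set $\mathcal P$ of exactly $m+ks$ points.

The following lemma lets us prescribe both the centroid and the cost of a cluster.

▶ **Lemma 9.** *For each $i\in[k]$, $y\in B_d(r)$, and $v\in[1,2-r^2]$, pool $i$ has an $s$-element subset $\mathcal S_i(y,v)$ whose centroid has the form $(\hat y,0)$, such that*
$$\|\hat y-y\|\le\eta\qquad\text{and}\qquad\left|\tfrac1s\Delta(\mathcal S_i(y,v))-v\right|\le\eta.$$

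**Proof.** By Carathéodory's theorem, $y=\sum_{j=1}^{d+1}w_ju_j$ is a convex combination of vectors $u_j\in\mathcal U$. Let $\theta=v-1+\|y\|^2\in[0,1]$. Put mass $(1-\theta)w_j$ on $(u_j,0)$ and mass $\theta w_j/2$ on each of $(u_j,\pm1)$. This distribution has mean $(y,0)$ and second moment $1+\theta$, so its variance is $v$.

Round every mass down to a multiple of $1/s$, and move the remaining mass $\kappa\le3(d+1)/s\le\eta/10$ to $(u_1,0)$. By symmetry, the last coordinate of the mean remains zero. The mean moves by at most $2\kappa$, its squared norm changes by at most $4\kappa$, and the second moment changes by at most $\kappa$. Both errors in the statement are thus at most $\eta/2$. The perturbation adds at most $\eta/2$ to each. ◀

Let $v'=1+\varepsilon+3\eta$. Our bounds on $\varepsilon$ and $\eta$ ensure that $v'\le2-r^2$. The *decoy family* $\mathbb F_0$ consists of all reorderings of the clusterings
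$$(\mathcal S_1(z_1,v'),\dots,\mathcal S_k(z_k,v')),\qquad z_1,\dots,z_k\in B_d(r).$$
Draw $y_1,\dots,y_k$ independently and uniformly from $B_d(r')$. The *hidden clustering* is
$$\mathbb H=(\mathcal S_1(y_1,1),\dots,\mathcal S_k(y_k,1)).$$
The constraint $\mathbb F$ consists of $\mathbb F_0$ and all reorderings of $\mathbb H$. By Lemma 9, every $\mathbb S\in\mathbb F_0$ satisfies
$$\Delta(\mathbb S)\ge ks(1+\varepsilon+2\eta)>(1+\varepsilon)ks(1+\eta)\ge(1+\varepsilon)\Delta(\mathbb H).\tag3$$

### 3.2 Proof of Theorem 2

Say that $\mathcal C$ *exposes* $\mathbb H$ if $\Delta(\mathbb H,\mathcal C)\le\min_{\mathbb S\in\mathbb F_0}\Delta(\mathbb S,\mathcal C)$.

▶ **Lemma 10.** *A fixed tuple $\mathcal C$ exposes $\mathbb H$ with probability at most $m^{-k\gamma+o(1)}$, uniformly in $\mathcal C$.*

**Proof.** Write $c_i=(x_i,h_i)\in\mathbb R^d\times\mathbb R$. Let $z_i$ be the point of $B_d(r)$ nearest to $x_i$, and let $\delta_i=\|x_i-z_i\|$. Lemmas 5 and 9 give
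$$\tfrac1s\Delta(\mathcal S_i(z_i,v'),c_i)\le1+\varepsilon+4\eta+(\delta_i+\eta)^2+h_i^2.\tag4$$

Let $(\hat y_i,0)$ be the centroid of the $i$-th hidden cluster, so $\|\hat y_i\|\le r-\eta$. If $\delta_i>0$, then $\|z_i\|=r$ and $x_i-z_i=\delta_iz_i/r$. In all cases, therefore, $\langle x_i-z_i,z_i-\hat y_i\rangle\ge\eta\delta_i$. It follows that
$$\tfrac1s\Delta(\mathcal S_i(y_i,1),c_i)\ge1-\eta+\delta_i^2+2\eta\delta_i+\|z_i-\hat y_i\|^2+h_i^2.\tag5$$

Suppose that $\mathcal C$ exposes $\mathbb H$. When we compare the sums of (4) and (5) over $i$, the terms involving $\delta_i$ and $h_i$ cancel. This leaves
$$\sum_i\|z_i-\hat y_i\|^2\le k(\varepsilon+5\eta+\eta^2)\le k(\varepsilon+6\eta).$$
Hence $(y_1,\dots,y_k)$ lies within distance $\rho\sqrt k$ of the fixed point $(z_1,\dots,z_k)\in\mathbb R^{kd}$.

The unit ball in $\mathbb R^j$ has volume $\Theta(j^{-1/2})(2\pi e/j)^{j/2}$. The probability of exposure is thus at most
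$$\frac{\operatorname{vol}B_{kd}(\rho\sqrt k)}{(\operatorname{vol}B_d(r'))^k}=O(d^{k/2})\left(\frac\rho{r'}\right)^{kd}=m^{-k\gamma+o(1)},$$
where the last step uses (2). ◀

**Proof (of Theorem 2).** Consider an algorithm making at most $q$ calls, and fix its random choices. Run it with the constraint $\mathbb F_0$. Its calls and its output form at most $q+1$ tuples, all independent of $\mathbb H$.

Suppose that no reordering of any of these tuples exposes $\mathbb H$. By induction on the calls, the run with constraint $\mathbb F$ receives the same answers and has the same output. The best feasible clustering for that output is a decoy, so the algorithm fails by (3).

By Lemma 10, the success probability over $\mathbb H$ and the random choices is at most $(q+1)\,k!\,m^{-k\gamma+o(1)}$. Success probability $1/2$ therefore requires $q\ge m^{k\gamma-o(1)}$, and (1) gives the stated bound. An $\varepsilon$-list of size $q$ yields an algorithm with $q$ calls, so the bound also holds for lists. ◀

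Most points in this instance are outliers, but one extra center removes this feature. Add an arbitrarily large set $\mathcal Q$ with $\Delta(\mathcal Q)$ small enough to preserve the strict inequality in (3), and make $\mathcal Q$ an additional cluster of every feasible clustering. Its contribution cancels in Lemma 10. The same bound then holds with $k+1$ centers and an arbitrarily small ratio $m/n$.

## 4 A Nearly Matching List

Throughout this section, $\eta=1/a$ for an integer $a\ge10$.

### 4.1 Locating One Centroid

Fix a finitely supported distribution $\nu$ on $\mathbb R^d$ and numbers $M\ge2$ and $v>0$. Let $\mathcal Y$ be a finite set in which each $y$ is the mean of a distribution $\mu_y$ satisfying
$$\mu_y\le M\nu\ \text{ pointwise},\qquad\mathbb E_{X\sim\mu_y}\|X-y\|^2\le v.\tag6$$
Put $L=\ln M$ and $V=(1+\eta)v$.

▶ **Lemma 11.** *For every random variable $Y\in\mathcal Y$ and every $\beta>0$, there is a jointly distributed random variable $T$ such that*
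$$I(Y;T)+\frac\beta2\operatorname{mmse}(Y\mid T)\le(a+1)L+\frac23\sqrt{2\beta LV}.$$

**Proof.** Given $Y$, let $X,X_1,X_2,\dots$ be independent samples from $\mu_Y$. By (6), $I(Y;X)\le\mathbb E\,\mathrm{KL}(\mu_Y\|\nu)\le L$.

We first record the effect of $j$ fresh samples $X'_1,\dots,X'_j$. Let $T$ be conditionally independent of them and of $X$ given $Y$, and let $D=\operatorname{mmse}(Y\mid T)$. Subadditivity of entropy gives
$$I(Y;X'_1,\dots,X'_j\mid T)\le j\,I(Y;X\mid T)\le jL.\tag7$$
Combine $\mathbb E[Y\mid T]$ and the sample mean with weights $1-\theta$ and $\theta$. Their errors are uncorrelated, so the squared error is at most $(1-\theta)^2D+\theta^2v/j$. Optimizing $\theta$ yields
$$\operatorname{mmse}(Y\mid T,X'_1,\dots,X'_j)\le\frac{Dv}{v+jD}.\tag8$$

Now let $T_\lambda=(X_1,\dots,X_a,\sqrt\lambda\,Y+Z)$, with $Z$ an independent standard Gaussian vector. Define
$$F(\lambda)=I(Y;T_\lambda),\qquad D(\lambda)=\operatorname{mmse}(Y\mid T_\lambda),\qquad W(\lambda)=2V\,I(Y;X\mid T_\lambda).$$
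We have $F(0)\le aL$, $W(0)\le2LV$, and $D(\lambda)\le v/a=\eta v$. Note that $I(Y;X\mid T_\lambda)=I(Y;X,T_\lambda)-I(Y;T_\lambda)$. Applying Lemma 7 to both terms, and then (8) with $j=1$, gives
$$F'=\frac D2,\qquad W'=V\bigl(\operatorname{mmse}(Y\mid T_\lambda,X)-D\bigr)\le-\frac{VD^2}{v+D}\le-D^2.\tag9$$

Let $\lambda^*$ be the first $\lambda\ge0$ at which $\beta D\le\frac32\sqrt{\beta W}$, or $\infty$ if there is none. For $\lambda<\lambda^*$ we have $D>0$. Then $W>0$ as well, because $W$ is nonnegative and has negative derivative. On this interval, (9) implies
$$F'\le\frac{-W'}{2D}\le\frac{-W'}3\sqrt{\frac\beta W}=-\frac23\bigl(\sqrt{\beta W}\bigr)'.$$
Thus, for every finite $\lambda\le\lambda^*$,
$$F(\lambda)+\tfrac23\sqrt{\beta W(\lambda)}\le aL+\tfrac23\sqrt{2\beta LV}.\tag{10}$$
If $\lambda^*=\infty$, take $T=T_\lambda$ for a large $\lambda$. This suffices because $D(\lambda)\to0$.

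Otherwise, put $w=\sqrt{\beta W(\lambda^*)}$ and $u=\beta D(\lambda^*)\le\frac32w$. If $u\le w$, then $u/2\le\frac23w$, and $T=T_{\lambda^*}$ suffices by (10).

If $u>w$, append $\lceil j\rceil$ fresh samples to $T_{\lambda^*}$, where $j=\beta V(1/w-1/u)$. By (7), they add information at most
$$j\cdot\frac{w^2}{2\beta V}+L=\frac w2-\frac{w^2}{2u}+L\le\frac w6+L.$$
By (8) and $v\le V$, they reduce the mmse to at most $w/\beta$. The left side of the lemma is then at most $F(\lambda^*)+\frac23w+L$, and (10) completes the proof. ◀

We next turn this bound into one distribution that works for every $y$. Let $c=\frac49(1+\eta)^2$. Given a distribution $Q$ on $\mathbb R^d$, call $(R,D)\in[0,\infty)^2$ *attainable for $y$* if
$$\Pr_{z\sim Q}\left[\|z-y\|^2\le Dv\right]\ge M^{-R}.$$

▶ **Lemma 12.** *There are a distribution $Q$ and a constant $C$, with $C$ depending only on $\eta$, such that the following hold for every $y\in\mathcal Y$.*

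1. *For each $b\ge0$, some attainable pair satisfies $R+bD\le2\sqrt{cb}+C$.*
2. *For each $\delta>0$, the point $(c/\delta+C+1,\delta)$ is a convex combination of attainable pairs.*

**Proof.** Let $b$ be a positive integer. Put $\beta=2bL/v$ and $\varphi=a+1+\frac43\sqrt{(1+\eta)b}$, so that the bound in Lemma 11 equals $\varphi L$.

Given a distribution $\pi$ of $Y$, take $T$ from that lemma, and let $Q'$ be the law of $\hat Y=\mathbb E[Y\mid T]$. The variational formula for relative entropy gives, for $y$ in the support of $\pi$,
$$-\ln\mathbb E_{z\sim Q'}e^{-\beta\|z-y\|^2/2}\le\mathrm{KL}\bigl(\mathrm{law}(\hat Y\mid Y=y)\,\|\,Q'\bigr)+\tfrac\beta2\,\mathbb E\bigl[\|\hat Y-y\|^2\mid Y=y\bigr].$$
Since $I(Y;\hat Y)\le I(Y;T)$, the $\pi$-average of the left side is at most $\varphi L$.

As $Q'$ ranges over distributions on the convex hull of $\mathcal Y$, the vectors $(\mathbb E_{Q'}e^{-\beta\|z-y\|^2/2})_{y\in\mathcal Y}$ form a compact convex set with positive coordinates. The $\pi$-average above is convex in this vector and linear in $\pi$. By the minimax theorem, a single distribution $Q_b$ satisfies
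$$\mathbb E_{z\sim Q_b}M^{-b\|z-y\|^2/v}\ge M^{-\varphi}\qquad\text{for all }y\in\mathcal Y.$$

The outcomes with $b\|z-y\|^2/v>\varphi+1$ contribute at most $M^{-\varphi}/2$ to this expectation. Split the other outcomes by the integer part of $b\|z-y\|^2/v$. For some integer $t\in[0,\varphi+1]$, we obtain
$$\Pr_{z\sim Q_b}\left[\|z-y\|^2\le\frac{t+1}b\,v\right]\ge\frac{M^{t-\varphi}}{2(\varphi+2)}.$$

Define $Q=\sum_{b\ge1}Q_b/(b(b+1))$. Since $M\ge2$, there is an attainable pair with
$$R+bD\le\varphi+1+\log_2\bigl(2(\varphi+2)b(b+1)\bigr).$$
For a real $b\ge0$, use the pair obtained for $\lfloor b\rfloor+1$. The logarithmic term is absorbed because $\sqrt{1+\eta}<1+\eta$. This proves item 1.

For item 2, the convex hull of the attainable pairs is closed under increasing either coordinate. Suppose that $(c/\delta+C,\delta)$ is outside its closure. Then it is strictly separated by a functional of the form $R+bD$ with $b\ge0$, or by the functional $D$. The first case contradicts item 1, since $c/\delta+b\delta\ge2\sqrt{cb}$. The second contradicts item 1 as $b\to\infty$. So this point lies in the closure for every $\delta>0$. Applying this with a slightly smaller $\delta$ proves item 2. ◀

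### 4.2 Proof of Theorem 3

We first obtain condition (6) with $M=O(m)$. We start from a $(k+m)$-means solution, as in [1, 14], and replace points by nearby centers, as in [3, 20].

Let $\mathcal B$ be an optimal set of at most $k+m$ centers for all of $\mathcal P$, and let $b(p)$ be the center nearest to $p$. The cost of $\mathcal B$ is at most $\Delta(\mathbb S)$ for every clustering $\mathbb S$, because the centroids and outliers of $\mathbb S$ form a candidate center set.

Let $\nu$ be the equal mixture of two distributions: the uniform distribution on $\mathcal B$, and the distribution on $\mathcal P$ proportional to $\|p-b(p)\|^2$. If $\mathcal B$ has cost zero, use only the first. Put
$$M=2\max\{k+m,\ k/(\eta^2\varepsilon)\}.$$

Consider a clustering $\mathbb S$ of cost $\Delta>0$. Let $n_i=|\mathcal S_i|$ and $\tau_i=\eta^2\varepsilon\Delta/(kn_i)$. Define $\mu_i$ by drawing $p$ uniformly from $\mathcal S_i$ and replacing it by $b(p)$ if $\|p-b(p)\|^2\le\tau_i$.

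Each point of $\mathcal B$ has $\nu$-mass at least $1/M$. Each point of $\mathcal S_i$ that is not replaced has $\nu$-mass at least $\tau_i/(2\Delta)\ge1/(Mn_i)$. Hence $\mu_i\le M\nu$. The mean $y_i$ of $\mu_i$ is within $\sqrt{\tau_i}$ of $c(\mathcal S_i)$, so
$$\sum_in_i\|y_i-c(\mathcal S_i)\|^2\le\eta^2\varepsilon\Delta.\tag{11}$$

The variance of $\mu_i$ is at most
$$(1+\eta)\frac{\Delta(\mathcal S_i)}{n_i}+(1+\eta^{-1})\tau_i\le\frac{(1+\eta)\Delta(\mathcal S_i)+2\eta\Delta/k}{n_i}.$$
Round the right side up to a power $v_i$ of $1+\eta$. Then
$$\sum_in_iv_i\le(1+\eta)(1+3\eta)\Delta.\tag{12}$$

Only $O(n^3)$ vectors $(v_1,\dots,v_k)$ arise in this way. To see this, let $g$ be the largest squared distance within a cluster, which has at most $n^2$ possible values. We have $g/2\le\Delta\le ng$. Given $g$, each $v_i$ has $O(\log n)$ possible values, and $(\log n)^k=O(n)$ for fixed $k$.

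For each value $v$, let $\mathcal Y_v$ be the finite set of all means $y_i$ that arise with $v_i=v$, over all clusterings. Let $Q^v$ be the distribution given by Lemma 12 for $\mathcal Y_v$. We generate a center tuple by choosing one of the possible vectors $(v_1,\dots,v_k)$ uniformly and drawing $z_i\sim Q^{v_i}$ independently.

▷ **Claim 13.** Let $\delta=(1-8\eta)\varepsilon$. If the vector belonging to $\mathbb S$ is chosen, then $(z_1,\dots,z_k)$ is good for $\mathbb S$ with probability at least $M^{-k(c/\delta+C+1)-C'/\varepsilon}$, where $C'$ depends only on $\eta$.

**Proof.** For each $i$, take the finitely many pairs attainable for $y_i$ that appear in Lemma 12(2). Consider the linear program that chooses a convex combination $(R_i,D_i)$ of these pairs for each $i$, and minimizes $\sum_iR_i$ subject to
$$\sum_in_iv_iD_i\le\delta\sum_in_iv_i.$$
Its value is at most $k(c/\delta+C+1)$. It has $k+1$ constraints besides nonnegativity. In a basic optimal solution, therefore, all but at most one index use a single pair.

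For the exceptional index, use instead the pair from Lemma 12(1) with $\sqrt b=(2\sqrt c+C)/(\eta\varepsilon)$. This pair has $D\le\eta\varepsilon$ and $R\le C'/\varepsilon$.

With at least the claimed probability, $\|z_i-y_i\|^2\le D_iv_i$ holds for all $i$. In that event, (12) gives
$$\sum_in_i\|z_i-y_i\|^2\le(1-7\eta)(1+\eta)(1+3\eta)\varepsilon\Delta\le(1-\eta)^2\varepsilon\Delta.$$
By (11) and the triangle inequality, $\sum_in_i\|z_i-c(\mathcal S_i)\|^2\le\varepsilon\Delta$. Lemma 5 now shows that the tuple is good. ◁

Choose $\eta$ so that $c/(1-8\eta)\le4/9+\xi$. Since $M=O(m)$, Claim 13 shows that independent draws give an $\varepsilon$-list of the stated size for clusterings of positive cost. If a clustering has cost zero, then its clusters are singletons and $n\le k+m$. In that case we add all $n^k=O(m^k)$ tuples of input points. This proves Theorem 3. ◀

## 5 Extension to an Explicit Constraint

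### 5.1 The Reduction

Let $t$ be a positive integer and $T=kt$. Take a formula from Hypothesis 8 with at least $T$ clauses, each having three literal occurrences. Add fewer than $T$ clauses on fresh variables so that the number $N$ of clauses is divisible by $T$. In the negative case, every assignment still falsifies at least $\zeta N/2$ clauses.

Split the clauses into $T$ equal *blocks*. A *label* of a block gives a value to each variable occurrence in it, so that each of its clauses has a true literal. Different occurrences of a variable may receive different values. Each block has $7^{N/T}$ labels.

Every occurrence has an incoming and an outgoing *port*, both showing its value. A block thus has $h=6N/T$ ports. Order the occurrences of each variable cyclically, and join each outgoing port to the next incoming port by a *wire*. There are $Th/2=3N$ wires. A choice of one label per block *violates* a wire if its two ports show different values.

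If the formula is satisfiable, some choice of labels violates no wire. In the negative case, every choice violates at least a fraction $\theta=\zeta/(6B)$ of the wires. Indeed, $x$ violated wires make at most $x$ variables inconsistent, so some assignment falsifies at most $Bx$ clauses.

**Groups.** Each wire $w$ has two groups, $(w,0)$ and $(w,1)$. If its outgoing port shows $b$, that port *offers* $(w,b)$. If its incoming port shows $b$, that port offers $(w,1-b)$. A wire group contains one point of *type* $(v,a)$ whenever some port of block $v$ offers it under label $a$. These groups are nonempty, since every occurrence can take either value.

Each block $v$ also has $h$ groups of its own. Each of them contains one point of type $(v,a)$ for every label $a$ of $v$.

The budget of each of these $2Th$ groups is its size minus one. Each type occurs in at most $2h$ groups, and each block has points in at most $3h$ groups.

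**Geometry.** Divide the blocks into $k$ *regions* of $t$ blocks each. Add $2th$ *anchor* points to each region. All anchors form one further group, with budget zero. The nonzero coordinates are as follows.

- Every point has a private coordinate equal to $1$.
- Every type has a coordinate that equals $1$ on the points of that type.
- One further coordinate equals $8Th\cdot i$ on all points of region $i$.

▶ **Lemma 14.** *Let $\Gamma=6Th-k-kh$. If the formula is satisfiable, some feasible solution has cost $\Gamma$. In the negative case, every feasible solution has cost greater than $\left(1+\frac\theta{120t}\right)\Gamma$.*

**Proof.** A cluster meeting two regions costs at least $(8Th)^2/2>2\Gamma$, so we may ignore such solutions. Every region has anchors, and hence there is exactly one cluster per region. Discarding a point never increases the cost. We may therefore assume that each non-anchor group keeps exactly one point.

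Let $q_{v,a}\le2h$ be the number of kept points of type $(v,a)$. Let $n_i$ be the number of kept non-anchor points in region $i$. Then $\sum_in_i=2Th$ and $n_i\le3th$. By Lemma 5, cluster $i$ has cost
$$2n_i+2th-1-\frac{\sum_{(v,a)}q_{v,a}^2}{n_i+2th},\tag{13}$$
where the sum is over the types of region $i$.

Suppose that labels $a_v$ violate no wire. Then each wire group is offered by exactly one port. Keep the corresponding point, and keep the point of type $(v,a_v)$ in each of the $h$ groups of block $v$. This gives $q_{v,a_v}=2h$ and $n_i=2th$, so (13) sums to $\Gamma$.

Now consider any solution in the negative case. For each block $v$, let $a_v$ maximize $q_{v,a}$. Call a kept point *bad* if its type is $(v,a)$ with $a\ne a_v$, and let $b_i$ count the bad points in region $i$. Such a type has $q_{v,a}\le3h/2$. Therefore, in region $i$,
$$\sum_{(v,a)}q_{v,a}^2\le2hn_i-\frac h2b_i.$$
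By concavity, $\sum_in_i/(n_i+2th)\le k/2$. Summing (13) and using $n_i+2th\le5th$, the total cost is at least
$$\Gamma+\frac1{10t}\sum_ib_i.$$

If the labels $a_v$ violate a wire, both its ports offer the same group. The other group of that wire must then keep a bad point. Hence $\sum_ib_i\ge\theta Th/2$. The lemma follows from $\Gamma<6Th$. ◀

### 5.2 Proof of Theorem 4

Fix $k$ and $\varepsilon\le\varepsilon_0\le\theta/120$, and set
$$t=\left\lfloor\frac\theta{120\varepsilon}\right\rfloor\ge\frac\theta{240\varepsilon}.$$
By Lemma 14, a $(1+\varepsilon)$-approximation distinguishes the two cases of Hypothesis 8.

The instance has $7^{N/T}\le n\le12N(7^{N/T}+1)$ points and dimension $d\le2n+1$. Its number of groups is $12N+1=O(k\varepsilon^{-1}\log n)$. For large $N$ we have $nd\le2^{6N/T}$, and so
$$(nd)^{\delta k/\varepsilon}\le2^{6\delta N/(\varepsilon t)}\le2^{1440\delta N/\theta}.$$
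With $\delta=\sigma\theta/3000$, this is at most $2^{\sigma N/2}$.

Constructing the instance and evaluating the returned clustering take $2^{O(N/T)}$ time. Since $T\ge\theta/(240\varepsilon_0)$, this is also at most $2^{\sigma N/2}$ when $\varepsilon_0$ is a sufficiently small constant. The original formula has at least $N/2$ clauses, so an algorithm as in the theorem would contradict Hypothesis 8. ◀

## 6 Conclusions

The exponent $\Theta(k/\varepsilon)$ of [20] is optimal for black-box algorithms and, under Gap-ETH, for group budgets with an unbounded number of groups. In the black-box model, with $k$ large and $\varepsilon$ small, the leading constant lies between $1/e$ and $4/9$. We have not determined its exact value.

Our lower bounds do not cover the unconstrained or capacitated problems, or a fixed number of groups. They do show that an algorithm with exponent $o(k/\varepsilon)$ for those problems must use more about the constraint than the existence of an assignment procedure.

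## References

1. A. Agrawal, T. Inamdar, S. Saurabh, and J. Xue. Clustering what matters: Optimal approximation for clustering with outliers. In *AAAI*, 2023.
2. I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 2, 1987.
3. A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.*, 62(1), 2018.
4. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.
5. B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94, 1988.
6. V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. In *SoCG*, 2026. arXiv:2603.28268.
7. R. Dabas, N. Gupta, and T. Inamdar. FPT approximations for capacitated/fair clustering with outliers. arXiv:2305.01471, 2023.
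8. H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *Algorithmica*, 82(4), 2020.
9. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
10. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 68(11), 2022.
11. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.
12. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4), 2005.
13. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.
14. R. Jaiswal and A. Kumar. Clustering what matters in constrained settings: Improved outlier to outlier-free reductions. In *ISAAC*, 2023.
15. Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.
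16. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.
17. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.
18. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
19. A. D. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell Syst. Tech. J.*, 46(9), 1967.
20. Z. Zhang, J. Huang, and Q. Feng. Faster approximation schemes for (constrained) $k$-means with outliers. In *MFCS*, pages 84:1–84:17, 2024.
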